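# The Approximation Threshold for Makespan on Uniform Machines with a Complete Multipartite Incompatibility Graph Is 2 under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization on uniform machines when the $n$ jobs are divided into parts and no machine may process jobs from two different parts. Pikies, Turowski and Kubale gave a PTAS for unit jobs. We treat arbitrary processing requirements and an arbitrary number of parts.

For every fixed $\epsilon>0$ we give a deterministic polynomial-time $(2+\epsilon)$-approximation algorithm. Under the Exponential Time Hypothesis (ETH), every ratio below $2$ requires time $n^{\Omega(\log n)}$, so there is no PTAS. This time bound is tight: for every fixed $\epsilon>0$, ratio $1+\epsilon$ is attainable in time $n^{O(\log n)}$ times a polynomial in the input length.

**Index Terms:** job scheduling, uniform machines, makespan, incompatibility graph, approximation threshold, Exponential Time Hypothesis

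## I. Introduction

### A. An example application

A computing center owns servers of several generations and receives overnight batches of tasks from competing clients. For confidentiality, a server that has handled the data of one client may not handle the data of another. The center wants to finish as early as possible.

If all tasks are equal, each client only needs servers of sufficient total capacity. In practice a batch mixes long tasks, which need fast servers, with many short ones. The demand of a client is then no longer a single number. This is the case we consider.

### B. Notation and the problem description

There are $n$ jobs with positive rational processing requirements, called *sizes*, and $m$ machines with positive rational speeds. All of them are listed explicitly. The jobs are divided into *parts* $J_1,\dots,J_k$, where $k\le m$ belongs to the input.

A *schedule* assigns the jobs to the machines so that each machine receives jobs of at most one part. The *load* of a machine is the total size of its jobs, and the makespan $C_{max}$ is the largest ratio of load to speed. In the three-field notation the problem is $Q|G=\textit{complete multipartite}|C_{max}$.

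We write $[\cdot]$ for the indicator of a condition and $\mathrm{poly}$ for a polynomial in the input length. The accuracy $\epsilon$ is fixed, and both $\mathrm{poly}$ and $O(\cdot)$ may depend on it. Besides linear programming and Hall's theorem, we use two known facts.

- **(F1)** For every fixed $\epsilon>0$, the problem $Q||C_{max}$ has a polynomial-time $(1+\epsilon)$-approximation algorithm [7].
- **(F2)** Consider CNF formulas with $N$ variables and clauses in total, at most three literals per clause and at most three occurrences per variable. Under ETH there is $c_0>0$ such that their satisfiability cannot be decided in time $O(2^{c_0N})$ [9], [15].

### C. An overview of previous work and of our results

Scheduling with incompatible jobs goes back to Bodlaender, Jansen and Woeginger [4]. On identical machines the complete multipartite case has a PTAS (see [4], [13]). So does the more general model with class constraints, as shown by Jansen, Lassota and Maack [10].

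On uniform machines, Mallek, Bendraouche and Boudhar [11] studied unit jobs with complete bipartite graphs. The closest work is that of Pikies, Turowski and Kubale [13]. They proved that $Q|G=\textit{complete multipartite},p_j=1|C_{max}$ is strongly NP-hard and has a PTAS. They also ruled out any constant ratio on unrelated machines, unless $\mathsf P=\mathsf{NP}$. For other graphs on uniform machines, general bipartite graphs allow no ratio $O(n^{1/2-\epsilon})$ unless $\mathsf P=\mathsf{NP}$ [12], while block graphs with a bounded number of blocks allow a PTAS [6].

Thus our problem has a PTAS when the speeds are equal, when the sizes are equal, and when there is one part. To our knowledge, no constant ratio has been published for the general problem. We prove the following.

- Under ETH, any ratio below $2$ needs time $n^{\Omega(\log n)}$ (Theorem 1).
- For fixed $\epsilon$, ratio $1+\epsilon$ is attainable in time $n^{O(\log n)}\mathrm{poly}$ (Theorem 2).
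- For fixed $\epsilon$, ratio $2+\epsilon$ is attainable in polynomial time (Theorem 3, our main result).

Under ETH, this determines the complexity of every fixed ratio greater than $1$, up to a constant factor in the exponent, except for the ratio exactly $2$, which we leave open. By Theorem 2, no fixed ratio greater than $1$ is NP-hard unless $\mathsf{NP}$ has quasi-polynomial algorithms.

Several ideas are borrowed. Processing the instance in ranges of sizes follows [7] and [13]. Cutting a formula into blocks of length about $\sqrt N$ is the usual route to $n^{\Omega(\log n)}$ bounds, as in [1]. Lemma 3 refines the classical trimming of a dynamic program [8]. Lemma 4 is a weak form of Bansal's strengthening [2] of the Beck–Fiala theorem [3]. Lemma 5 uses a shifting argument in the style of Shmoys and Tardos [14], and Lemma 7 uses the Frank–Wolfe method [5].

## II. Hardness of ratios below 2

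We start from a convenient form of exact cover.

**Lemma 1.** *From a formula as in (F2) one can construct in polynomial time a set $U$ of $4N$ elements and a family $\mathcal F$ of 4-element subsets of $U$, with every element in at most 7 sets. The formula is satisfiable if and only if some subfamily of $\mathcal F$ partitions $U$.*

*Proof.* For every occurrence $o$ of a variable in a clause, create elements $o^0$ and $o^1$. For every variable or clause having $g\le3$ occurrences, create $4-g$ private elements. This gives $4N$ elements. The sets are as follows.

- For a variable and a value $a\in\{0,1\}$, take its private elements and $o^a$ for each of its occurrences.
- For a clause and an assignment $\alpha$ of values to its occurrences that satisfies it, take its private elements and $o^{1-\alpha(o)}$ for each of its occurrences.

A private element lies in at most 7 sets, and any other element in at most 5. A partition must use exactly one set for each variable and each clause. Such a choice is a partition exactly when every $\alpha(o)$ equals the value chosen for the variable of $o$. ∎

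**Theorem 1.** *Under ETH there is $c>0$ such that no algorithm running in time $n^{c\log n}\mathrm{poly}$ distinguishes instances of $Q|G=\textit{complete multipartite}|C_{max}$ with optimum at most $1$ from those with optimum at least $2$. In particular, no such algorithm has a ratio below $2$.*

*Proof.* Take $(U,\mathcal F)$ from Lemma 1 and let $K=\lceil\sqrt{4N}\rceil$. An element shares a set with at most 21 others. We can therefore greedily color $U$ with 22 colors so that no set contains two elements of one color. Within each color, give the elements $x$ distinct pairs of a *block* $b(x)\in\{1,\dots,K\}$ and a *digit* $d(x)\in\{0,\dots,K-1\}$.

**The instance.** A *zone* consists of a color and one of the three weight functions
$$b(x),\qquad 8^{d(x)},\qquad 8^K-8^{d(x)}.$$
Number the zones $y=1,\dots,66$, and let $a_y$ be the weight function of zone $y$. Put
$$v_{yb}=2^{66K-(y-1)K-b},\qquad \Lambda_y=2^{66K}\,200^{Ky}.$$
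The numbers $v_{yb}$ are distinct powers of two, decreasing in the lexicographic order of $(y,b)$.

For an element $x$ and each of the three zones $y$ of its color, the *bundle* of $(x,y)$ is the multiset of copies of $v_{y,b(x)}$ whose sum is $a_y(x)\,3^{b(x)}\Lambda_y$. The instance contains:

- for every bundle, machines whose speeds are the numbers in the bundle;
- for every $F\in\mathcal F$, a part whose job sizes are the numbers in the bundles of the elements of $F$;
- $|\mathcal F|-N$ *giant* machines, each with speed equal to the total size of all jobs.

It can be written down in time $2^{O(K)}$.

**From a partition to a schedule.** Suppose that $N$ sets partition $U$. Every job of their parts gets its own machine with speed equal to its size, and every other part gets a giant machine. The makespan is $1$.

**From a schedule to a partition.** Suppose that a schedule has makespan below $2$. Let $\mathcal C$ be the family of sets whose parts use no giant machine, and disregard the jobs of all other parts. Let $\mu(x)\le7$ be the number of sets of $\mathcal C$ containing $x$. Since $|\mathcal C|\ge N$, we have $\sum_{x\in U}(\mu(x)-1)\ge0$.

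Fix a zone $y$. Let $e_b=\sum_x a_y(x)(\mu(x)-1)$, where the sum is over block $b$ of the color of $y$. We claim that
$$e_1+\dots+e_b\le0\quad\text{for all } b.\tag{1}$$

Call a machine of speed $v_{yb}$ *busy* if it processes a job of size $v_{yb}$. It cannot process two such jobs. Let $A_0$ be the total speed of the machines of the zones before $y$. Let $A_b$ be $A_0$ plus the total speed of the non-busy machines with speeds $v_{y1},\dots,v_{yb}$.

A job of size $v_{yb}$ cannot run on a machine slower than $v_{yb}$. Nor can it run on a busy machine of speed $v_{yb'}$ with $b'<b$, because a part has at most one job size in zone $y$. So the jobs of size $v_{yb}$ that are not on machines of speed $v_{yb}$ have total size at most $2A_{b-1}$.

The total size of the jobs of size $v_{yb}$, minus the total speed of the machines of that speed, is $3^b\Lambda_ye_b$. Hence
$$3^b\Lambda_ye_b\le2A_{b-1}-(A_b-A_{b-1})=3A_{b-1}-A_b .$$
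Dividing by $3^b$ and summing gives $\Lambda_y(e_1+\dots+e_b)\le A_0$. Moreover,
$$A_0\le K^2\,8^K\,3^K\sum_{y'<y}\Lambda_{y'}\le2\cdot96^K\cdot200^{-K}\Lambda_y<\Lambda_y.$$
Since the $e_b$ are integers, (1) follows.

Now fix a color, and let $n_b=\sum_x(\mu(x)-1)$ over its block $b$. By (1) for the first weight function, $S_b=\sum_{b'\le b}b'n_{b'}\le0$. Thus
$$\sum_bn_b=\frac{S_K}{K}+\sum_{b<K}\frac{S_b}{b(b+1)}\le0,$$
with equality only if all $S_b$ vanish. The left side, summed over the colors, is nonnegative. So $n_b=0$ for every block of every color.

Consequently, the values $e_b$ for the second and third weight functions are opposite. By (1) they are all zero. Hence $\sum_x8^{d(x)}\mu(x)=\sum_x8^{d(x)}$ in every block. Uniqueness of base-8 expansions gives $\mu\equiv1$, so $\mathcal C$ partitions $U$.

An algorithm as in the statement would therefore decide the formula in time $2^{O(cN)+O(\sqrt N)}$. For small $c$ this contradicts (F2). ∎

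## III. A quasi-polynomial approximation scheme

### A. Basic definitions

These definitions are also used in Section IV. Let $1/\epsilon\ge20$ be an integer, and put $q=1+\epsilon$ and $c_j=q^j$ for $j\in\mathbb Z$. We assume $n\ge2$, and we ensure $m\le n$ by discarding the slowest machines.

By trying polynomially many powers of $q$, we may assume that we know $T$ with $\mathrm{OPT}\le T\le q\,\mathrm{OPT}$. For a machine of speed $s$, round $sT$ up to the nearest $c_j$. We call $c_j$ its *capacity* and $j$ its *level*. A schedule has *stretch* $\alpha$ if every load is at most $\alpha$ times the capacity.

From each part remove the jobs whose size is at most $\epsilon/n$ times that of its largest job. Putting them back next to that job multiplies a load by at most $q$. The reduced instance has a schedule of stretch $1$, and any schedule of stretch $\alpha$ for it yields makespan at most $q^3\alpha\,\mathrm{OPT}$. From now on we work with the reduced instance.

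Let $D_i$ be the total size of $J_i$. Define $t_i$ by $c_{t_i}\le D_i<c_{t_i+1}$, and put
$$w=\lceil\log_q(n^2/\epsilon)\rceil=O(\log n).$$
Every job of $J_i$ is larger than $\epsilon D_i/n^2\ge c_{t_i-w}$. Note that $2^{O(w)}$ is polynomial in $n$.

The *profile* of a multiset of levels maps $j$ to the number of its elements that are at least $j$. Let $M$ be the profile of the machines. If the profile of a multiset is at most $M$ pointwise, then matching in sorted order gives each of its elements a separate machine of at least that level.

Fix a schedule of stretch $1$. From it we derive the *reference solution*, in which each part $i$ has a *leader* of level $z_i$ and *helpers* with profile $V_i$.

- If $J_i$ uses a machine of level at least $t_i$, put $z_i=t_i$ and $V_i=0$. The leader alone processes $J_i$ with stretch $q$.
- Otherwise, a largest machine used by $J_i$ is its leader, and the other machines it uses are its helpers.

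All these levels lie in $[t_i-w,t_i]$, and
$$|\{i:z_i\ge j\}|+\sum_iV_i(j)\le M(j)\quad\text{for all }j.\tag{2}$$

### B. Combining the ranges

Divide the levels into *windows* $W_e=\{(e-1)w+1,\dots,ew\}$ and the parts into *ranges* $R_e=\{i:t_i\in W_e\}$. For $i\in R_e$, the levels in $[t_i-w,t_i]$ belong to $L_e=W_{e-1}\cup W_e$.

A *plan* for $R_e$ is a multiset of levels from $L_e$, together with a schedule of the parts of $R_e$ on machines of these levels. An empty range always gets the empty plan.

**Lemma 2.** *Given a list of plans for each range, one can choose a plan from each list so that the profiles sum to at most $M$, whenever such a choice exists. The time is polynomial in the input length and the lengths of the lists.*

*Proof.* For $j\in W_e$, the sum of the profiles at $j$ depends only on the plans for $R_e$ and $R_{e+1}$ and on the total number of machines in the plans for higher ranges. We run a dynamic program over decreasing $e$. Its state is the last plan chosen and this total, which is at most $m$. After choosing the plan for $R_e$, it checks the levels in $W_e$. It runs from the highest nonempty range to one below the lowest, which is polynomially many steps. ∎

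**Theorem 2.** *For every fixed $\epsilon>0$, the problem $Q|G=\textit{complete multipartite}|C_{max}$ has a $(1+\epsilon)$-approximation algorithm running in time $n^{O(\log n)}\mathrm{poly}$.*

*Proof.* There are at most $(n+1)^{2w}$ multisets of at most $m$ levels from $L_e$. Accept such a multiset for a part $i\in R_e$ if (F1) schedules $J_i$ on it with stretch $q^2$. The multiset of the reference solution is accepted.

Adding the parts one at a time, compute all multisets of at most $m$ levels that are unions of one accepted multiset per part. Keep one schedule for each. By (2), Lemma 2 applied to these lists finds a schedule of stretch $q^2$. The ratio is $q^5$, and it remains to rescale $\epsilon$. ∎

## IV. A polynomial-time $(2+\epsilon)$-approximation algorithm

We now construct lists of polynomial length. A range involves $2w=O(\log n)$ levels, so we can afford only a constant number of bits per level on average. The construction has three steps.

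1. With stretch slightly above $2$, it suffices to count the helpers approximately (Subsection B).
2. This does not work for leaders, since every part needs one. Instead we lower some leaders. This frees enough machines at each level to pay for counting leaders approximately (Subsections C and D).
3. A dynamic program meets all the approximate counts at once (Subsection E).

### A. Two auxiliary lemmas

Ordinary trimming of a dynamic program with $N$ steps in dimension $d$ keeps $N^{O(d)}$ states, which is too many for $d=\Theta(\log n)$. In the next lemma the number of states does not depend on $N$. A *selection* from sets $A_1,\dots,A_N$ consists of one element of each.

**Lemma 3.** *Let finite sets $A_1,\dots,A_N\subset\mathbb Q^d$ and positive integers $\rho_1,\dots,\rho_d$ be given. In time polynomial in their encoding length and in $2^d\prod_r\rho_r$, one can compute a list of selections with the following property. For every selection $(a_i)$ with $\sum_i|a_{ir}|\le\rho_r$ for all $r$, the list contains a selection $(a_i')$ with $\|\sum_ia_i'-\sum_ia_i\|_\infty<1$.*

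*Proof.* For integers $s\ge0$ put
$$\zeta_s=\frac{1-2^{-s}}2,\qquad\eta_{rs}=\frac{4^{-s}}{32\rho_r},\qquad\psi_s(y)=32\cdot4^s\max\{0,|y|-\zeta_s\}^2 .$$
A *key* is a pair $(s,g)$ such that $s\in\mathbb Z_{\ge0}^d$, $\sum_rs_r\le2d$, and each $g_r$ is a multiple of $\eta_{rs_r}$ with $|g_r|\le\rho_r+1$. There are at most $8^d$ vectors $s$, and then at most $129\rho_r^24^{s_r}$ values of $g_r$. So there are $2^{O(d)}\prod_r\rho_r^2$ keys.

A vector $v$ *fits* the key if $|v_r-g_r|\le\zeta_{s_r+1}$ for all $r$. Its *penalty* is $\mathrm{pen}(v)=\sum_r\psi_{s_r}(v_r-g_r)$.

The algorithm starts with the empty selection. In step $i$ it extends every stored selection by every element of $A_i$. For each key it then stores an extension whose sum fits the key with the least penalty, if any fits.

Fix $(a_i)$ as in the statement. We show by induction that after step $i$ there are a key $(s,g)$ and a stored selection with sum $v$ such that both $v$ and $o=a_1+\dots+a_i$ fit the key, and
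$$\Psi:=\sum_rs_r+\mathrm{pen}(v)+\mathrm{pen}(o)\le2\sum_{i'\le i}\sum_r\frac{|a_{i'r}|}{\rho_r}.$$
The right side is at most $2d$. For $i=0$ take the zero key.

Let $a=a_{i+1}$. Round each $a_r$ at random to a neighboring multiple $\tilde a_r$ of $\eta_{rs_r}$, preserving the expectation. Then $\xi_r=a_r-\tilde a_r$ has mean zero, $|\xi_r|\le\eta_{rs_r}$, and $\mathbb E\xi_r^2\le\eta_{rs_r}|a_r|$.

Replace $v,o,g$ by $v+a$, $o+a$, $g+\tilde a$. Both $v-g$ and $o-g$ change by $\xi$. We have
$$\psi_s(y+\xi)\le\psi_s(y)+\psi_s'(y)\xi+32\cdot4^s\xi^2.$$
Hence the expected increase of $\Psi$ is at most $2\sum_r|a_r|/\rho_r$. Fix an outcome whose increase is no larger.

Next, in every coordinate $r$ in which $v$ or $o$ no longer fits, raise $s_r$ from its value $s$ to $s+1$. Before this change, the two penalty terms of the coordinate sum to at least $32\cdot4^s(\zeta_{s+1}-\zeta_s)^2=2$. Afterwards each is at most $32\cdot4^{s+1}\eta_{rs}^2\le1/8$. So $\Psi$ does not increase.

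Both vectors now fit, since $\eta_{rs}\le\zeta_{s+2}-\zeta_{s+1}$. The pair is still a key: the new grid refines the old one, $\sum_rs_r\le\Psi\le2d$, and $|g_r|\le|o_r|+1/2$. For this key the algorithm stores a selection whose penalty is at most that of $v$. This completes the induction.

After step $N$ we have $|v_r-o_r|\le2\zeta_{s_r+1}<1$ for all $r$. ∎

The second lemma is needed only in the analysis. We include a short proof based on the ideas of [2] and [3]. We write $y(E)=\sum_{g\in E}y_g$.

**Lemma 4.** *Let $A$ be a nonnegative matrix with $N$ columns, countably many rows, and column sums at most $5$. Let $y\in[0,1]^N$, and let $E_1,\dots,E_w$ be sets of columns. There is $Y\in\{0,1\}^N$ with $(AY)_r\le(Ay)_r+10$ for every row $r$, and*
$$\sum_j\frac{(Y(E_j)-y(E_j))^2}{1+y(E_j)}\le2w .$$

*Proof.* Set $Y_g=0$ for the columns that lie in no $E_j$, and delete them. For the other columns let $\theta_g=\sum_{j:g\in E_j}1/(1+y(E_j))>0$. Define
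$$\Phi(Y)=\sum_j\frac{(Y(E_j)-y(E_j))^2}{1+y(E_j)}+2\sum_g\theta_gY_g(1-Y_g).$$
Start with $Y=y$, where $\Phi\le2\sum_g\theta_gy_g\le2w$.

Suppose that $N'>0$ coordinates of $Y$ are fractional. Call a row *active* if its entries in these columns sum to more than $10$. Fewer than $N'/2$ rows are active.

On the fractional coordinates, the positive semidefinite form $\sum_jv(E_j)^2/(1+y(E_j))$ has diagonal $(\theta_g)$. After scaling the diagonal to ones, its trace is $N'$, so fewer than $N'/2$ eigenvalues exceed $2$. Hence the form is at most $2\sum_g\theta_gv_g^2$ on a subspace of dimension greater than $N'/2$.

This subspace contains a vector $v\ne0$ orthogonal to all active rows, and $\Phi$ is concave along $v$. We can therefore move $Y$ along $v$ or $-v$ until another coordinate becomes integral, ending with no larger $\Phi$. Repeat until $Y$ is integral. A row keeps its value while it is active, and changes by at most $10$ afterwards. ∎

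### B. Budgets for the helpers

Place the jobs of $J_i$, in nonincreasing order of size, as consecutive left-open intervals filling $(0,D_i]$. If $z_i<t_i$, place its machines on the same axis in the same way, with lengths equal to their capacities and the leader first. Then:

> $(\ast)$ Every point of $(0,D_i]$ lies in a machine whose capacity is at least the size of the job containing that point.

Indeed, suppose that the point $y$ lies in a job of size $p$. The jobs of size at least $p$ have total size at least $y$. In a schedule of stretch $1$ they use machines of capacity at least $p$, so these machines cover $(0,y]$.

Put $\beta=1+6\epsilon$. The next lemma shows that stretch $1+\beta$ lets a part give up a fixed fraction of its helpers.

**Lemma 5.** *Part $J_i$ has a schedule of stretch $1+\beta$ on a leader of level $z_i$ and helpers with profile $\lfloor V_i/\beta\rfloor$.*

*Proof.* This is clear if $z_i=t_i$. Otherwise let $a_0\ge a_1\ge\dots\ge a_r$ be the capacities of its machines, and put $a_s=0$ for $s>r$. Keep the leader and the helpers with indices $\lceil g\beta\rceil$ for $g=1,\dots,\lfloor r/\beta\rfloor$. These helpers have profile $\lfloor V_i/\beta\rfloor$.

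Let $\Gamma(s)=a_0+\int_0^sa_{\lceil v\rceil}\,dv$. The leader receives the jobs whose right ends lie in $(0,\Gamma(\beta)]$, so its load is at most $(1+\beta)a_0$.

The $g$-th kept helper receives the jobs whose right ends lie in $(\Gamma(g\beta),\Gamma((g+1)\beta)]$. This interval has length at most $\beta a_{\lceil g\beta\rceil}$. Only the first of these jobs can start before it, and by $(\ast)$ that job has size at most $a_{\lceil g\beta\rceil}$. All jobs are assigned, because $(\lfloor r/\beta\rfloor+1)\beta>r$. ∎

Let the *grid* consist of $0$ and the numbers $\lfloor q^r\rfloor$ and $\lceil q^r\rceil$ for integers $r\ge0$. Rounding a nonnegative integer up or down to the grid changes it by a factor of at most $q$. A *grid profile* for $R_e$ is the profile of a multiset of at most $n$ levels from $L_e$ whose values all lie on the grid. It is a monotone sequence of $2w$ terms with $O(w)$ possible values, so there are $2^{O(w)}$ grid profiles.

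Let $H_e=\sum_{i\in R_e}V_i$. The *budget* $B_e$ is $H_e$ rounded down to the grid, so $B_e\le H_e\le qB_e$.

We also need an upper estimate of the number $h_e(a)$ of helpers of level $a$ in $R_e$. Split $L_e$ into maximal runs on which $B_e$ is constant. On a run of length $r$ and value $B>0$, put
$$u_e(a)=\frac Br\Big\lceil\frac{r\,h_e(a)}B\Big\rceil,$$
and put $u_e(a)=0$ where $B_e(a)=0$.

The values $h_e(a)$ on the run sum to at most $2B$, so the ceilings sum to at most $3r$. Therefore $u_e$ has only $2^{O(w)}$ possible values once $B_e$ is given, and it sums to at most $3B$ on the run. The grid values up to $B$ sum to at most $\sum_{r\ge0:\,q^r\le2B}3q^r\le6qB/\epsilon$. Hence
$$h_e\le u_e,\qquad\sum_{a\ge j}u_e(a)\le\frac{20}\epsilon B_e(j)\quad\text{for all }j.\tag{3}$$

### C. Light and heavy cells

A *cell* is a pair $(i,j)$ with $t_i-w<j\le t_i$. It is *open* if the leader of $J_i$ has level below $j$. Whenever every part $i$ has its leader level in $[t_i-w,t_i]$,
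$$\#\{\text{leaders of level}\ge j\}=|\{i:t_i\ge j\}|-\#\{\text{open cells at level }j\}.\tag{4}$$
So opening cells saves large machines. All cells at a level $j\in W_e$ belong to parts of $R_e\cup R_{e+1}$.

We next measure what an open cell costs in helpers. For each range $R_e$ take a separate line. On it place consecutive segments $S_a$ of lengths $u_e(a)c_a$, for $a\in L_e$ in increasing order.

For a cell $(i,j)$ with $i\in R_e$, let $\pi_{ij}$ be the size of the job of $J_i$ containing the point $c_j$. Define the interval $I_{ij}$ and the weight $\omega_{ij}$ by
$$I_{ij}=\bigcup\{S_a:\pi_{ij}\le c_a\le c_j\},\qquad\omega_{ij}=c_j/|I_{ij}|,$$
with $\omega_{ij}=\infty$ if $|I_{ij}|=0$.

Put $\delta=\epsilon^3/1440$. Let $\lambda_i$ be the least $\ell\in[t_i-w,t_i]$ with $\sum_{\ell<j\le t_i}\omega_{ij}\le\delta$. The cell $(i,j)$ is *light* if $j>\lambda_i$, and *heavy* otherwise.

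**Lemma 6.** *In the reference solution, the following hold for each range $R_e$.*

1. *For every interval $Q$ on its line, the open cells with $I_{ij}\subseteq Q$ satisfy $\sum c_j\le(2/\epsilon)|Q|$.*
2. *At most $4w/(\epsilon\delta)$ of its parts have $z_i<\lambda_i$.*

*Proof.* For an open cell $(i,j)$, the interval $(c_{j-1},c_j]$ lies beyond the leader. By $(\ast)$, it is covered by helpers with capacities between $\pi_{ij}$ and $c_j$. Let $\varphi_{ija}$ be the length covered by helpers of level $a$. Then $\varphi_{ija}>0$ only if $S_a\subseteq I_{ij}$, and
$$\sum_a\varphi_{ija}\ge\frac{\epsilon c_j}2,\qquad\sum_{i,j}\varphi_{ija}\le h_e(a)c_a\le|S_a|.$$
This proves the first claim. It also shows that the total weight of the open cells is at most $(2/\epsilon)\sum\varphi_{ija}/|S_a|\le4w/\epsilon$, where we sum over the nonzero $\varphi_{ija}$. A part with $z_i<\lambda_i$ contributes more than $\delta$ to this total. ∎

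Let $N_e(j)=|\{i\in R_e:z_i<j\le\lambda_i\}|$ count the open heavy cells of the reference solution. By Lemma 6, $N_e$ is a sum of $O(w)$ indicators of intervals in $L_e$. It is determined by the two multisets of their endpoints, so it has $2^{O(w)}$ possible values.

We call $(B_e,u_e,N_e)$ the *sketch* of $R_e$. It belongs to an explicit family of $2^{O(w)}$ candidates, and it determines $I_{ij}$ and $\lambda_i$ for all $i\in R_e$.

### D. Creating spare machines for the leaders

Fix a window $W_e$. For $j\in W_e$ define the integer
$$b_j=|\{i:t_i\ge j\}|+\sum_{e'}B_{e'}(j)-N_e(j)-N_{e+1}(j)-M(j).\tag{5}$$
By (4), this is the number of open light cells needed at level $j$ when the helpers use their full budgets. Here $\sum_{e'}B_{e'}(j)=B_e(j)+B_{e+1}(j)+\nu_e$, where $\nu_e\in\{0,\dots,n\}$ does not depend on $j$.

Define a polytope $P_e$ with a variable $x_{ij}$ for each light cell of each part in $R_e\cup R_{e+1}$, including cells outside $W_e$. Sums involving these variables are taken over light cells. The constraints are
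$$0\le x_{i,\lambda_i+1}\le\dots\le x_{i,t_i}\le1\quad\text{for each part } i,$$
$$\sum_{I_{ij}\subseteq Q}c_jx_{ij}\le\frac2\epsilon|Q|\quad\text{for each interval $Q$ on either of the two lines},$$
$$\sum_ix_{ij}\ge b_j\quad\text{for each } j\in W_e.$$
It suffices to consider intervals $Q$ that are unions of segments. So $P_e$ has polynomial size, and it is determined by $\nu_e$ and the sketches of $R_e$ and $R_{e+1}$.

Let $X^*_{ij}=[z_i<j]$. By Lemma 6, (2) and (4), we have $X^*\in P_e$.

For $j\in W_e$ put $f_j(x)=\sum_ix_{ij}(1-x_{ij})$. We look for a point $x$ at which $1+f_j(x)$ bounds, on average, the distance to every integral point.

**Lemma 7.** *If $P_e\ne\emptyset$, one can deterministically compute in polynomial time a point $x\in P_e$ such that every 0/1 point $X\in P_e$ satisfies*
$$\sum_{j\in W_e}\frac{\sum_i|X_{ij}-x_{ij}|}{1+f_j(x)}\le3w .$$

*Proof.* Let $F(x)=\sum_{j\in W_e}\ln(1+f_j(x))$, so $0\le F\le w\ln(1+n)$ on $P_e$. Along any direction with entries in $[-1,1]$, the second derivative of $F$ is at least $-3wn^2$.

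Start at a vertex of $P_e$. By linear programming, find a vertex $x'$ maximizing $\nabla F(x)\cdot(x'-x)$. If this value exceeds $1$, replace $x$ by $x+(x'-x)/(3wn^2)$ and repeat. Each step raises $F$ by at least $1/(6wn^2)$. So there are polynomially many steps, and all numbers have polynomial length.

At the end, $\nabla F(x)\cdot(X-x)\le1$ for every $X\in P_e$. For $X_{ij}\in\{0,1\}$ we have
$$(1-2x_{ij})(X_{ij}-x_{ij})=|X_{ij}-x_{ij}|-2x_{ij}(1-x_{ij}).$$
Hence the sum in the statement is at most $1+\sum_j2f_j/(1+f_j)\le3w$. ∎

Denote this point by $x^e$, and write $f_j=f_j(x^e)$ for $j\in W_e$. The next lemma is the core of the analysis. It lowers some leaders so that the surplus of open cells at level $j$ is, on average, at least proportional to $f_j$.

**Lemma 8.** *There are levels $\ell_i^e\le z_i$, for $i\in R_e\cup R_{e+1}$, with the following properties. Here $X_{ij}=[\ell_i^e<j]$ for light cells, and $\sigma_j=\sum_iX_{ij}-b_j\ge0$ for $j\in W_e$.*

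1. *If $\ell_i^e<z_i$, then $\ell_i^e\ge\lambda_i$, and $J_i$ has a schedule of stretch $2$ on a leader of level $\ell_i^e$ and some new helpers. For $e'\in\{e,e+1\}$, the new helpers of the parts in $R_{e'}$ have levels in $L_{e'}$ and total profile at most $(\epsilon/2)B_{e'}$.*
2. $\sum_{j\in W_e}\big(\sum_i|X_{ij}-x^e_{ij}|\big)/(1+f_j)\le12w$.
3. $\sum_{j\in W_e}(1+f_j)/(1+\sigma_j)=O(w)$.

*Proof.* Write $x=x^e$ and put $x_{i,\lambda_i}=0$.

**Choosing the levels.** We apply Lemma 4. There is a column $(i,\ell)$ for each $\lambda_i\le\ell<t_i$, with value $y_{i\ell}=\delta(x_{i,\ell+1}-x_{i\ell})$. Thus $\sum_{\ell<j}y_{i\ell}=\delta x_{ij}$. For $j\in W_e$ let $E_j$ be the set of columns $(i,\ell)$ with $\ell<j\le z_i$.

Call an interval *dyadic* if it has the form $[s2^r,(s+2)2^r]$ with $r,s\in\mathbb Z$. There are two kinds of rows.

- Each part has a row with ones in its own columns.
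- Each dyadic interval $Q$ on each of the two lines has a row. Its entry in column $(i,\ell)$ is $\sum c_j/(\delta|Q|)$, summed over the cells $(i,j)$ with $j>\ell$ and $I_{ij}\subseteq Q$.

An interval $I$ of positive length lies in at most two dyadic intervals of each length, so $\sum_{Q\supseteq I}1/|Q|\le4/|I|$. Hence every column sum is at most $1+(4/\delta)\sum_{j>\lambda_i}\omega_{ij}\le5$.

At $y$, the rows of the two kinds have values at most $\delta$ and $2/\epsilon$, respectively. So the vector $Y$ of Lemma 4 selects at most 10 columns of each part, and gives each row of the second kind a value at most $2/\epsilon+10\le3/\epsilon$.

Let $\ell_i^e$ be the minimum of $z_i$ and the levels $\ell$ with $Y_{i\ell}=1$. Then $X\ge X^*$, so $\sigma_j\ge0$.

**Property 1.** Consider the cells $(i,j)$ with $i\in R_{e'}$, $\ell_i^e<z_i$ and $j>\ell_i^e$. Every interval of positive length lies in a dyadic interval at most four times as long. So for every interval $Q$, those of these cells with $I_{ij}\subseteq Q$ satisfy $\sum c_j\le(12\delta/\epsilon)|Q|$.

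A union of intervals is a union of disjoint intervals, so Hall's theorem applies. It gives each of these cells amounts $\varphi_{ija}$ from the segments $S_a\subseteq I_{ij}$, with total $3c_j$, such that $S_a$ supplies at most $(36\delta/\epsilon)|S_a|$ in all.

Give the cell $(i,j)$ new helpers with the profile
$$j'\mapsto\Big\lfloor\sum_{a\ge j'}\varphi_{ija}/c_a\Big\rfloor.$$
By (3), these profiles sum to at most $(720\delta/\epsilon^2)B_{e'}=(\epsilon/2)B_{e'}$.

Each helper of the cell has level in $L_{e'}$ and capacity at least $\pi_{ij}$. A profile $V$ has total capacity $\sum_{a\in\mathbb Z}(c_a-c_{a-1})V(a)$. Thus the floors lose at most $c_j$, and the helpers of the cell have total capacity at least $2c_j$.

The leader, of level $\ell=\ell_i^e$, receives the jobs with right end at most $c_{\ell+1}$, which gives stretch $q$. The cell $(i,j)$ receives the jobs with right end in $(c_j,c_{j+1}]$. Each of them has size at most $\pi_{ij}$, and their total size is at most $2c_j$. Fill the helpers of the cell one at a time, each until its load reaches its capacity. This places all these jobs with stretch $2$. Every job is assigned, since $D_i<c_{t_i+1}$.

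**Properties 2 and 3.** For $j\in W_e$ define
$$d_j=\sum_i|X^*_{ij}-x_{ij}|,\qquad g_j=\sum_{i:X^*_{ij}=0}x_{ij},\qquad\gamma_j=\sum_i(X_{ij}-X^*_{ij}).$$
Put $\mu_j=y(E_j)=\delta g_j$, $Y_j=Y(E_j)$ and $\Delta_j=(Y_j-\mu_j)^2/(1+\mu_j)$. Then $\gamma_j\le Y_j\le10\gamma_j$ and $\gamma_j\le\sigma_j$. Lemmas 4 and 7 give
$$\sum_j\Delta_j\le2w,\qquad\sum_j\frac{d_j}{1+f_j}\le3w.$$

Since $|Y_j-\mu_j|\le1+\mu_j+\Delta_j$ and $\mu_j\le d_j$, we get
$$\sum_i|X_{ij}-x_{ij}|\le d_j+\gamma_j\le1+3d_j+\Delta_j.$$
Dividing by $1+f_j$ and summing proves Property 2.

For Property 3, the constraint $\sum_ix_{ij}\ge b_j$ gives
$$f_j\le d_j=2g_j+\sum_i(X^*_{ij}-x_{ij})\le2g_j+\sigma_j.$$
Either $1+Y_j\ge(1+\mu_j)/2$, or else $\Delta_j>(1+\mu_j)/4$. In both cases,
$$1+\mu_j\le4(1+Y_j)(1+\Delta_j)\le40(1+\sigma_j)(1+\Delta_j).$$
Therefore $(1+f_j)/(1+\sigma_j)\le1+(80/\delta)(1+\Delta_j)$, and these terms sum to $O(w)$. ∎

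### E. Generating the plans

An *option* for a part $i\in R_e$ is a triple $(\ell',\ell'',V)$ satisfying the following conditions.

- The levels $\ell'$ and $\ell''$ lie in $[t_i-w,t_i]$.
- $V$ is a grid profile with $V\le B_e$.
- The algorithm of (F1) schedules $J_i$ with stretch $q(1+\beta)$ on helpers $V$ and a leader of level $\ell=\min\{\ell',\ell''\}$.

We count open light cells in $W_e$ according to $\ell'$, and in $W_{e-1}$ according to $\ell''$. This never overestimates their number. All options can be listed in polynomial time.

Given tolerances $\tau_j>0$, we describe an option by a vector with at most three coordinates for each $j\in L_e$.

- **(a)** If $B_e(j)>0$, the coordinate $V(j)/(\epsilon B_e(j))$.
- **(b)** The coordinate $[\ell<\lambda_i]\cdot([\ell=j]-[\lambda_i=j])$.
- **(c)** The coordinate $([\ell'<j]-x^e_{ij})/\tau_j$ if $j\in W_e$, or $([\ell''<j]-x^{e-1}_{ij})/\tau_j$ if $j\in W_{e-1}$. It is $0$ if $(i,j)$ is not a light cell.

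The sum of the coordinates (b) over the levels below $j$ equals $[\ell<j\le\lambda_i]$. So these coordinates determine the open heavy cells.

> **Algorithm 1.** Generating the list of plans for $R_e$.
>
> 1. Enumerate all guesses of:
>    - the sketches of $R_{e-1}$, $R_e$ and $R_{e+1}$;
>    - the numbers $\nu_{e-1}$ and $\nu_e$;
>    - positive integers $\kappa_j$, for $j\in L_e$, with sum $O(w)$;
>    - powers of two $\rho_r\ge1$, one for each coordinate, with product $2^{O(w)}$.
> 2. For each guess, compute $x^{e-1}$ and $x^e$ by Lemma 7. Skip the guess if a polytope is empty.
> 3. Put $\tau_j=(1+f_j)/\kappa_j$. List the options of the parts in $R_e$ and their vectors.
> 4. Apply Lemma 3 to these vectors. For each selection returned, add to the list the plan formed by its options.

The constants in step 1 depend only on $\epsilon$ and are those arising in the following proof.

**Theorem 3.** *For every fixed $\epsilon>0$, the problem $Q|G=\textit{complete multipartite}|C_{max}$ has a deterministic polynomial-time $(2+\epsilon)$-approximation algorithm.*

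*Proof.* Run Algorithm 1 for every range, and then apply Lemma 2. There are $2^{O(w)}$ guesses per range, and each call of Lemma 3 has $d\le6w$. So the running time is polynomial. Every listed plan has stretch $q(1+\beta)$, whether or not the guess was correct. It remains to show that some choice of listed plans has total profile at most $M$.

**The target options.** Apply Lemma 8 to every window. For $i\in R_e$ define a *target option* with $\ell'=\ell_i^e$ and $\ell''=\ell_i^{e-1}$. If both levels equal $z_i$, take the helpers of Lemma 5. Otherwise take the new helpers from a window attaining the smaller level. In both cases, round the profile up to the grid.

The profiles of the targets in $R_e$ sum to at most
$$q\,(H_e/\beta+\epsilon B_e)\le(q^2/\beta+q\epsilon)B_e\le(1-\epsilon)B_e,\tag{6}$$
because $q^2/\beta\le1-3\epsilon$ for $\epsilon\le1/20$. Each target admits stretch $1+\beta$, so it is an option. By Property 1 of Lemma 8, the targets open exactly the same heavy cells as the reference solution.

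**The correct guess.** Take the true sketches, the true numbers $\nu_e$, and
$$\kappa_j=\Big\lceil\frac{2(1+f_j)}{1+\sigma_j}\Big\rceil .$$
By Property 3, the $\kappa_j$ sum to $O(w)$ over $L_e$. Also $\tau_j\le(1+\sigma_j)/2$. Since Lemma 7 is deterministic, the runs for $R_e$ and $R_{e+1}$ use the same $x^e$ and the same tolerances on $W_e$.

For each coordinate, consider the sum of its absolute values over the targets in $R_e$.

- For (a), each sum is at most $1/\epsilon$, by (6).
- For (b), the sums total $O(w)$, by Lemma 6.
- For (c), the sum at level $j$ is at most $\kappa_j\chi_j$, where $\sum_j\chi_j\le24w$, by Property 2.

Let $\rho_r$ be the least power of two that is at least $1$ and at least the corresponding sum. The inequality $\prod(1+y_r)\le\exp(\sum y_r)$ gives $\prod_r\rho_r=2^{O(w)}$. So this guess is enumerated. By Lemma 3, the list for $R_e$ contains a selection whose sum differs from that of the targets by less than $1$ in each coordinate. Choose such a selection in every range.

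**Feasibility.** By (a) and (6), the chosen helpers of $R_e$ have total profile at most $B_e$. The coordinates (b) are integers, so their sums are matched exactly. Thus $R_e$ has $N_e(j)$ open heavy cells at each level $j$.

Let $j\in W_e$. By (c), applied to both $R_e$ and $R_{e+1}$, the number of open light cells at level $j$ is greater than
$$(b_j+\sigma_j)-2\tau_j\ge b_j-1.$$
This number is an integer, so it is at least $b_j$. By (4) and (5), at most $M(j)-\sum_{e'}B_{e'}(j)$ leaders have level at least $j$. Adding the helpers, the total profile at $j$ is at most $M(j)$.

Lemma 2 therefore finds a schedule of stretch $q(2+6\epsilon)$. Its makespan in the original instance is at most $q^4(2+6\epsilon)\,\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. ∎
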